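# How Many Domains Does Proxy Adaptation Need? Sharp Limits for a Continuous Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-domain adaptation when the shift is located in a continuous, unobserved confounder with a noisy proxy. Tsai et al. (2024) showed that finitely many source domains need not identify the target predictor in this setting, and left open how fast the error decreases as domains are added. We answer this question for a $d$-dimensional confounder with additive proxy noise of scale $\sigma$, random domains of smoothness $s$, and outcomes of smoothness $\beta$. Our upper and lower bounds match up to constants for every number of domains $k$ and every $\sigma\le1$. Once $k$ exceeds a constant, the optimal error is of order $(\sigma^d/k)^{(s+\beta)/d}$. For smaller $k$, the exponent of $\sigma$ increases in steps, and a logarithmic factor is unavoidable exactly at each step. Methods based on the bridge equations have error at least of order $k^{-(s+\beta)/d}$, however accurate the proxy, so they need on the order of $\sigma^{-d}$ times as many domains. For fixed smooth domains we also determine the finite-sample minimax rate.

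## 1 Introduction

Suppose that a predictor trained at several hospitals is to be deployed at a new one, where no labels are available. The hospitals may differ in a patient characteristic $U$, such as disease severity, that affects both the covariates $X$ and the label $Y$ and is recorded only through a proxy $W$. This is the *latent shift* setting of Alabdulmohsin et al. (2023).

Tsai et al. (2024) adapt to such shifts by finding a bridge function $m_0$ with

$$\mathbb E_r[Y\mid x]=\int m_0(w,x)\,dP_r(w\mid x),\qquad r=1,\dots,k, \tag{1.1}$$

and integrating it against the target law of $W$ given $x$. For discrete $U$, and under rank conditions, this identifies the target predictor when there are at least as many domains as latent categories. For continuous $U$, the example in their Section 4.2 shows that a solution of (1.1) may fail to transfer. They suggest that smoothness should make the error decrease with $k$, and leave the characterization of this convergence open.

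A new domain usually costs much more than a new sample. It is therefore useful to know the best accuracy that $k$ domains allow, and whether (1.1) achieves it.

**Contributions.** We determine the optimal identification error jointly in the number of domains and the proxy noise, including its logarithmic factors (Theorem 4.1). The lower bound holds even when everything except the outcome mechanism is known. The upper bound needs no rank or completeness condition on the domains. We also show that the bridge equations lose a factor of order at least $\sigma^{-d}$ in the number of domains, even when an exact bridge exists (Proposition 4.2). The optimal rule combines the sources with signed weights that depend on the value of the proxy. For fixed smooth domains and Gaussian noise, a sample version of this rule is minimax optimal without knowledge of the noise level (Theorem 5.1).

## 2 Related Work

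**Latent shift.** Bridge functions originate in proximal causal inference (Miao et al., 2018). Later multi-domain results mainly concern finite latent structure. Prashant et al. (2025) and Iglesias-Alonso et al. (2025) treat discrete confounders. Rahiminasab et al. (2026) replace completeness by a rank condition over finitely many equivalence classes of latent values. These works do not give the optimal error for a continuous confounder and finitely many domains.

**Small measurement error.** Expansions in the noise level are classical (Chesher, 1991). The closest result is that of Evdokimov and Zeleneev (2024), who use two values of an instrument to reduce the bias of a regression from order $\sigma^2$ to $\sigma^3$ or $\sigma^4$. They allow an unknown noise law and exclude an effect of the measurement on the outcome, so our models are not nested. The idea that differences in observed scores across groups can remove measurement bias is already in their work. We obtain corrections of every order, with matching lower bounds, and do not require small noise.

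**Optimal recovery.** Our two-point argument is standard (Donoho, 1994), and counting sign patterns to bound approximation error goes back to Warren (1968). Lemma C.1 adapts the principle that a slightly oversampled random span approximates nearly as well as a designed one (Halko et al., 2011; Hinrichs et al., 2021). The polynomial dimension counts that locate our steps also appear in flat limits of kernel matrices (Barthelmé and Usevich, 2021).

## 3 Problem Framework

We use the multi-domain graph of Tsai et al. (2024, Figure 1d):

$$Z\to U,\qquad U\to X,\qquad U\to W,\qquad (X,W,U)\to Y.$$

The confounder lies in the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$, and $Y\in[0,1]$. A domain $Z$ determines a density $p_Z$ for $U$. Independent draws give the source densities $p_1,\dots,p_k$ and the target density $p_0$. The law of $(X,W,Y)$ given $U$ is the same in all domains. We observe the source laws $P_r(X,W,Y)$ and the unlabeled target law $Q(X,W)$.

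**Notation.** Functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R^d$. For $\gamma>0$, the Hölder norm $\|f\|_{C^\gamma}$ bounds all derivatives of order at most $\lceil\gamma\rceil-1$, and the Hölder seminorm of exponent $\gamma-\lceil\gamma\rceil+1$ of the highest ones. We set $\|f\|_{C^0}=\sup|f|$. Fix $L\ge2$, $\beta\ge0$ and a noninteger $s>0$.

**Assumption 1 (Proxy).** $W=U+\sigma\xi \bmod 1$, where $0<\sigma\le1$ and $\xi$ is independent of $(U,X)$. The density $\varphi$ of $\xi$ is an even, positive Schwartz function whose Fourier transform has no zeros.

Gaussian and logistic noise qualify. The density of $W$ given $U=u$ is $\varphi_\sigma(u-w)$, where $\varphi_\sigma(v)=\sigma^{-d}\sum_{n\in\mathbb Z^d}\varphi((v+n)/\sigma)$.

**Assumption 2 (Smooth outcome).** Given $U=u$, the covariate has a density $p(x\mid u)$ with respect to a probability measure $\lambda$. For all $x$ and $w$, the function

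$$F_{x,w}(u)=p(x\mid u)\,\mathbb E[Y\mid x,w,u]$$

satisfies $\|F_{x,w}\|_{C^\beta}\le L$.

Let $\mathcal M$ be the class of covariate and outcome mechanisms that satisfy Assumption 2.

**Assumption 3 (Regular domains).** Almost surely, $p_Z\ge1/L$ and $\|p_Z\|_{C^s}\le L$. Every finite vector of functionals $\int p_Zg_i$, with $g_i\in L^1(\mathbb T)$, has a log-concave law, possibly degenerate.

The last assumption is used only for lower bounds. It says that the domains vary at every scale as much as their smoothness permits. Let $\{1\}\cup\{\psi_{jl}:j\ge0\}$ be an orthonormal basis of periodized, compactly supported wavelets with more than $s+\beta+d+1$ continuous derivatives.

**Assumption 4 (Diverse domains).** For some $\varepsilon>0$,

$$p_Z=p_Z^\circ+\varepsilon\sum_{j,l}2^{-j(s+d/2)}\zeta_{jl}\psi_{jl},$$

where the $\zeta_{jl}$ are i.i.d. uniform on $[-1,1]$ and independent of $p^\circ_Z$.

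The standard uniform wavelet prior, with $p_Z^\circ\equiv1$ and small $\varepsilon$, satisfies Assumptions 3 and 4.

A *rule* maps the observed laws to a predictor $\hat y$, and may use $\varphi$ and $\sigma$. Define

$$\operatorname{err}(\hat y)=\mathbb E_Q\big|\hat y(X)-\mathbb E_Q[Y\mid X]\big|,\qquad 
R(k,\sigma)=\inf_{\text{rules}}\ \mathbb E\,\sup_{\mathcal M}\operatorname{err}(\hat y).$$

The last expectation is over the domains, and is an outer expectation if necessary. Thus $R$ is the average ambiguity that remains with unlimited data from each domain.

The constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,\beta,L,\varepsilon,\varphi$ and the wavelet basis. Unless stated otherwise, they depend on neither $k$ nor $\sigma$.

## 4 Identification Limits under Latent Shifts

### 4.1 The Optimal Error

Let $N_j=\binom{j+d}{d}$ be the dimension of the space of polynomials of degree at most $j$, and put

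$$\nu=\min\{j:N_j>k\},\qquad \rho(j)=\min(s,j)+\min(\beta,j).$$

Call $k$ *critical* if $k=N_j$ for an integer $j$ with $1\le j<\max(s,\beta)$.

**Theorem 4.1.** *Under Assumptions 1–4, for all $k\ge1$ and $0<\sigma\le1$,*

$$R(k,\sigma)\ \asymp\ k^{-(s+\beta)/d}\,\sigma^{\rho(\nu)}\times
\begin{cases}\log(e/\sigma)&\text{if $k$ is critical},\\ 1&\text{otherwise.}\end{cases}$$

*The upper bound does not need Assumption 4. The lower bound holds even if the rule knows $p_0,\dots,p_k$ and the covariate mechanism. That mechanism may be any fixed one with $p(x\mid u)\ge1/L$ and $\|p(x\mid\cdot)\|_{C^\beta}\le L$.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

When $k>N_{\lceil\max(s,\beta)\rceil-1}$, the theorem reads

$$R(k,\sigma)\asymp(\sigma^d/k)^{(s+\beta)/d}. \tag{4.1}$$

In this range, halving the proxy noise is worth as much as multiplying the number of domains by $2^d$.

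With fewer domains, one more domain can change the exponent of $\sigma$. For $d=1$ and $2\le k<\min(s,\beta)$, the error is of order $\sigma^{2k}\log(e/\sigma)$. For $d=2$ and $s,\beta>3$, the first orders are:

| $k$ | 1, 2 | 3 | 4, 5 | 6 | 7, 8, 9 |
|---|---|---|---|---|---|
| $R(k,\sigma)$ | $\sigma^2$ | $\sigma^4\log(e/\sigma)$ | $\sigma^4$ | $\sigma^6\log(e/\sigma)$ | $\sigma^6$ |

### 4.2 The Cost of the Bridge Equations

Call a rule a *bridge rule* if it uses the observed laws only through $P_r(X,Y)$, $P_r(X,W)$ and $Q(X,W)$. This covers every way of selecting a solution of (1.1) from those laws. In particular, it covers the population version of the two-stage kernel estimator of Tsai et al. (2024), with any kernel and penalty.

**Proposition 4.2.** *Suppose that Assumptions 1 and 2 hold and that the target satisfies Assumption 4. Let the sources be any $k$ densities chosen independently of the target. Then:*

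*(a) every rule has $\mathbb E\sup_{\mathcal M}\operatorname{err}\ge c\,(\sigma^d/k)^{(s+\beta)/d}$;*

*(b) every bridge rule has $\mathbb E\sup_{\mathcal M}\operatorname{err}\ge c\,k^{-(s+\beta)/d}$.*

*Both bounds remain true if $F_{x,w}(u)$ must have $C^\beta$ norm at most $L$ jointly in $(w,u)$, and an exact bridge valid in every domain must exist.*

The proof is in Appendix B.2. Part (a) shows that designed sources cannot improve on (4.1). To reach a sufficiently small error $\delta$, the optimal rule needs order $\sigma^d\delta^{-d/(s+\beta)}$ domains. By part (b), a bridge rule needs at least order $\delta^{-d/(s+\beta)}$.

### 4.3 Adaptation with Local Mixtures

Bridge rules discard the joint law of the label and the proxy. Given $W=w$, the confounder lies within a distance of about $\sigma$ from $w$. It is therefore enough to reproduce the target density near $w$, and the same $k$ sources can be reused with different weights at each $w$.

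Write $f^w(t)=f(w+\sigma t)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$. The measure $\mathbb E_r[Y;X\in dx,W\in dw]$ has density

$$\mu_r(x,w)=\int_{\mathbb T}p_r(u)F_{x,w}(u)\varphi_\sigma(u-w)\,du=\langle p_r^w,F_{x,w}^w\rangle. \tag{4.2}$$

This density is observed for $r\ge1$. Also, by Assumption 1, the law of $W$ in domain $r$ determines $p_r$ for every $r\ge0$.

Fix a finite-dimensional space $V\subset L^2(\varphi)$. Let $a(w)\in\mathbb R^k$ be the vector of least norm for which

$$e_w=p_0^w-\sum_{r=1}^ka_r(w)p_r^w$$

is orthogonal to $V$. If there is none, set $a(w)=0$. Let $\hat\mu(x,w)$ be $\sum_ra_r(w)\mu_r(x,w)$ clipped to $[0,q(x,w)]$, where $q$ denotes observed target densities. The *local mixture rule* is

$$\hat y(x)=\frac1{q(x)}\int\hat\mu(x,w)\,dw .$$

The true predictor has the same form with $\mu_0$ in place of $\hat\mu$. Moreover, $0\le\mu_0\le q$ and $\int q(x,w)\,d\lambda(x)\le L$. If $e_w\perp V$ for almost every $w$, then (4.2) and Cauchy–Schwarz give

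$$\operatorname{err}(\hat y)\le\int_{\mathbb T}\min\Big\{L,\ \|e_w\|\,\sup_x\operatorname{dist}(F^w_{x,w},V)\Big\}\,dw. \tag{4.3}$$

The two factors account for the two terms of $\rho$. We take $V$ to consist of polynomials for small $k$ and of piecewise polynomials for large $k$. At a critical $k$, the linear system for $a(w)$ is square, and its near-singular cases produce the logarithm.

For Gaussian noise, $\sigma$ need not be supplied. Under Assumption 4, $p_1$ is almost surely not infinitely differentiable, so its Fourier coefficients do not decay faster than every power. Hence

$$\sigma^2=\liminf_{|n|\to\infty}\frac{-\log|\mathbb E_1e^{2\pi i\,n\cdot W}|}{2\pi^2|n|^2}.$$

## 5 Local Mixture Estimation

We now show that, for a fixed number of smooth domains, the gain is available from finite samples without deconvolution. In this section the noise is standard Gaussian, $X$ takes finitely many values, and $\lambda$ is uniform. The following condition replaces Assumptions 3 and 4. Constants may now depend on $k$, the domains and the number of covariate values.

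**Assumption 5 (Fixed domains).** The densities $p_0,\dots,p_k$ belong to $C^S$ with $S=2\nu+d$. The matrix $(\partial^\alpha p_r(u))_{|\alpha|<\nu,\,1\le r\le k}$ has full row rank at every $u$. The $k+1$ vectors $(\partial^\alpha p_r(u))_{|\alpha|\le\nu}$ are linearly independent at some $u$.

For example, let $d=1$ and $k=2j+1$. The assumption holds if the sources span the trigonometric polynomials of degree at most $j$ and the target is any smooth density outside that space.

Let $\tilde p_r$ be the density of $W$ in domain $r$. Gaussian integration by parts gives

$$\sigma^{|\alpha|}\partial^\alpha\tilde p_r(w)=\langle p_r^w,\mathrm{He}_\alpha\rangle, \tag{5.1}$$

where $\mathrm{He}_\alpha$ are the Hermite polynomials. If $V$ consists of the polynomials of degree less than $\nu$, the local weights therefore solve

$$\sum_{r=1}^ka_r(w)\,\partial^\alpha\tilde p_r(w)=\partial^\alpha\tilde p_0(w),\qquad|\alpha|<\nu. \tag{5.2}$$

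This system involves only observed densities.

Given $2n$ samples from each domain, the estimator has two stages.

1. From the first $n$ samples, estimate each $\tilde p_r$ by its empirical Fourier series on the frequencies of sup-norm at most $H=\lceil n^{1/(2S)}\rceil$. Solve the estimated system (5.2) by pseudoinverse to obtain $\hat a(w)$. Replace $\hat a(w)$ by zero if its norm exceeds a sufficiently large constant $\Gamma$.
2. From the remaining samples, compute $\hat\theta(x)=\sum_{r=1}^k\hat{\mathbb E}_r[\hat a_r(W)\,Y\,\mathbf 1\{X=x\}]$. Return $\hat\theta(x)/\hat Q(X=x)$ clipped to $[0,1]$, or zero if the denominator vanishes.

**Theorem 5.1.** *Under Assumptions 1, 2 and 5 with Gaussian noise, there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and $n\ge1$,*

$$\inf_{\hat y}\sup_{\mathcal M}\mathbb E\operatorname{err}(\hat y)\asymp n^{-1/2}+\sigma^{\nu+\min(\beta,\nu)},$$

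*where the expectation is over the samples. The estimator above attains this rate and uses neither $\sigma$ nor $\beta$.*

The proof is in Appendix D. For $d=1$ and $\beta\ge k$, root-$n$ adaptation is thus possible exactly when $\sigma=O(n^{-1/(4k)})$.

## 6 Discussion

In the model studied here, the convergence anticipated by Tsai et al. (2024) does occur, and Theorem 4.1 gives its exact order. Attaining it as the proxy improves requires the joint law of label and proxy, which the bridge equations do not use.

The results have three limitations. First, the lower bound in Theorem 4.1 uses the edge $W\to Y$ of their graph. Without that edge, and with known noise, deconvolving (4.2) identifies $F$ from one domain. Proposition 4.2(b) does not use the edge. Second, the upper bound requires additive noise whose law is known or Gaussian, whereas bridge methods allow more general proxies. Third, we have determined the finite-sample rate only for fixed $k$. The sample size needed to attain (4.1) as $k$ grows remains open.

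## Appendix A. Auxiliary Results

We use the following known facts.

**(F1) Hölder functions.** If $\|f\|_{C^\gamma}\le L$ and $0\le\gamma'\le\gamma$, then for each $u_0$ there is a polynomial $T$ of degree less than $\gamma'$ with $|f(u)-T(u)|\le C|u-u_0|^{\gamma'}$ on $\mathbb R^d$. For $\gamma'=0$, take $T=0$. In the other direction, if $h\le1$ and $|\partial^\alpha f|\le Ch^{\beta-|\alpha|}$ for all $|\alpha|\le\lceil\beta\rceil$, then $\|f\|_{C^\beta}\le C'$.

**(F2) Wavelets.** The wavelet characterization of periodic Sobolev norms (Giné and Nickl, 2016, Chapter 4) gives

$$\sum_{j,l}2^{-j(2s+d)}\Big(\int g\psi_{jl}\Big)^2\asymp\sum_{n\ne0}|n|^{-2s-d}|\hat g(n)|^2 .$$

Under Assumption 4, $\operatorname{Var}\int p_Zg$ is therefore at least a constant times the right-hand side.

**(F3) Log-concave vectors.** A log-concave vector in $\mathbb R^N$ with mean zero and identity covariance has density at most $C_Ne^{-c_N|x|}$ (Kim and Samworth, 2016).

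It follows that a real log-concave variable $T$ with $\mathbb ET^2=1$ has each moment bounded by an absolute constant, and that

$$\Pr(|T|\le t)\le Ct\qquad(t>0). \tag{A.1}$$

No centering is needed for (A.1). If the standard deviation $v$ is at least $1/2$, the density is bounded. If $0<v<1/2$, then $|\mathbb ET|>0.8$, and the density on $[-\frac12,\frac12]$ is at most $(C/v)e^{-c/v}\le C'$. The case $v=0$ is trivial.

**(F4) Sample covariance** (Mourtada, 2022, Theorem 4). Let $J_1,\dots,J_k$ be i.i.d. in $\mathbb R^N$ with $\mathbb EJJ^\top=I$, and suppose that $\theta\cdot J$ satisfies (A.1) for every unit $\theta$. If $k\ge6N$, then for $0<t<1$,

$$\Pr\Big(\lambda_{\min}\Big(\frac1k\sum_rJ_rJ_r^\top\Big)\le t\Big)\le(C't)^{k/6},$$

where $C'$ depends only on the constant in (A.1).

## Appendix B. Proofs of the Lower Bounds

### B.1 Two Indistinguishable Outcomes

**Lemma B.1.** *Fix the domains and a covariate mechanism as in Theorem 4.1. Let $g(w,u)$ be measurable, with $\|g(w,\cdot)\|_{C^\beta}\le C_0$ and*

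$$\int p_r(u)g(w,u)\varphi_\sigma(u-w)\,du=0\qquad\text{for all }w\text{ and }1\le r\le k. \tag{B.1}$$

*Put $\Delta=\iint p_0(u)g(w,u)\varphi_\sigma(u-w)\,du\,dw$. Then every rule has $\sup_{\mathcal M}\operatorname{err}\ge|\Delta|/(2C_0L)$.*

*Proof.* Let $\kappa=1/(2C_0L)$ and take $Y$ binary with

$$\Pr{}_\pm(Y=1\mid x,w,u)=\frac12\pm\kappa\,\frac{g(w,u)}{p(x\mid u)}.$$

These values lie in $[0,1]$, and $F_{x,w}=p(x\mid\cdot)/2\pm\kappa g(w,\cdot)$ has norm at most $L$. By (4.2) and (B.1), the two mechanisms give the same observed laws. Their target means of $Y$ differ by $2\kappa|\Delta|$, so their target predictors are at least that far apart in $L^1(Q)$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Proposition 4.2

**Lemma B.2.** *Let $M=256K$, let $\zeta$ be uniform on $[-1,1]^M$, and let $E\subset\mathbb R^M$ be a fixed subspace of dimension at most $K$. Then $\mathbb E\operatorname{dist}_{\ell^1}(\zeta,E)\ge M/8$.*

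*Proof.* For $v\in E$, put $\omega_l=1$ if $v_l>0$ and $\omega_l=-1$ otherwise. Then $|\zeta_l-v_l|\ge(|\zeta_l|-\omega_l\zeta_l)/2$. By Sauer's lemma, at most $(eM/K)^K$ patterns $\omega$ occur. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_\omega\,\omega\cdot\zeta\le\sqrt{2MK\log(256e)}\le M/4.$$

Since $\mathbb E\sum_l|\zeta_l|=M/2$, the claim follows. ∎

**Local perturbations.** Partition $\mathbb T$ into cubes $B$ of side $\tau$, where $1/\tau$ is an integer. Choose $h=2^{-j}\asymp\tau k^{-1/d}$, with $h\le\tau$, so that each cube contains the supports of $M=256(k+1)$ wavelets of level $j$. Fix $B$ and write $\bar\psi_l=h^{d/2}\psi_{jl}$ for these $M$ wavelets. By Assumption 4,

$$\int p_0\bar\psi_l=\varepsilon h^{s+d}(\zeta_l+v_l),$$

where $\zeta$ is uniform on $[-1,1]^M$ and independent of $v$ and the sources.

Let $E$ be the span of $v$ and the $k$ vectors $(\int p_r\bar\psi_l)_l$. By duality, there is $t\in[-1,1]^M$ orthogonal to $E$ with $t\cdot\zeta=\operatorname{dist}_{\ell^1}(\zeta,E)$. Put $H_B=h^\beta\sum_lt_l\bar\psi_l$, which is supported in $B$. Bounded overlap of the wavelets and Lemma B.2 give

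$$|\partial^\alpha H_B|\le Ch^{\beta-|\alpha|},\qquad\int p_rH_B=0,\qquad\mathbb E\int p_0H_B\ge c\,h^{s+\beta}\tau^d \tag{B.2}$$

for $|\alpha|\le\lceil\beta\rceil$ and $1\le r\le k$. Also, $\int p_0H_B\ge0$ for every draw.

**Part (a).** Take $\tau=1/\lceil1/\sigma\rceil\in[\sigma/2,\sigma]$. Let $\theta_B$ be a fixed smooth nonnegative bump rescaled to $B$, so that $\int\theta_B=c\tau^d$. Define

$$g(w,u)=\sum_B\frac{\theta_B(w)H_B(u)}{\sigma^d\varphi_\sigma(u-w)}.$$

For $u,w\in B$, the denominator is bounded below by a constant. Its derivatives of order $i$, like those of $\theta_B$, are at most $C\sigma^{-i}\le Ch^{-i}$. By (F1), $g$ has bounded $C^\beta$ norm jointly in $(w,u)$. It satisfies (B.1). Summing (B.2) over the $\tau^{-d}$ cubes gives $\mathbb E\Delta\ge ch^{s+\beta}$, and Lemma B.1 proves (a).

**Part (b).** Take $\tau=1$, so that there is one cube, and let $g(w,u)=H_B(u)$. The two mechanisms constructed in Lemma B.1 have the same $P_r(X,Y)$, because $\int p_rH_B=0$. They also have the same unlabeled laws. A bridge rule cannot distinguish them, and $\mathbb E\Delta\ge ck^{-(s+\beta)/d}$.

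**Existence of a bridge.** Take $X$ independent of $U$, and fix $\sigma$ and the domains. Trigonometric polynomials are dense among functions with $\lceil\beta\rceil$ continuous derivatives. A dense subspace meets every closed subspace of finite codimension densely. We may therefore replace each $H_B$ by an arbitrarily close trigonometric polynomial that is still orthogonal to $p_1,\dots,p_k$.

Since $\varphi_\sigma$ is smooth and positive, a close enough replacement increases the norm of $g$ by at most one and retains at least half of $\Delta$. In both constructions, $\mathbb E[Y\mid x,u]$ is now a trigonometric polynomial in $u$. Dividing its Fourier coefficients by $\hat\varphi(\sigma n)\ne0$ gives $m_0$ with $\mathbb E[m_0(W)\mid u]=\mathbb E[Y\mid x,u]$. This implies (1.1) in every domain. ∎

### B.3 Proof of the Lower Bound in Theorem 4.1

Proposition 4.2(a) settles all $k>N_{\lceil\max(s,\beta)\rceil-1}$. For the finitely many remaining $k$, it also settles $\sigma$ bounded away from zero. We may therefore fix $k$ and assume that $\sigma$ is small.

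**Step 1: test functions.** Let $\chi\ge0$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one near zero. Let $P_\alpha$ be $t^\alpha$ minus its $L^2(\varphi)$ projection onto the polynomials of degree less than $|\alpha|$. For $|\alpha|\le\nu$, define

$$\begin{aligned}
K_\alpha&=P_\alpha\varphi,& f_\alpha(t)&=P_\alpha(t)\chi(\sigma t)&&\text{if }|\alpha|\le\beta,\\
K_\alpha&=(-\partial)^\alpha\chi,& f_\alpha(t)&=K_\alpha(t)/\varphi(t)&&\text{if }|\alpha|>\beta.
\end{aligned}$$

The kernels $K_\alpha$ have three properties.

- They are linearly independent. In a vanishing combination, the polynomial part vanishes outside the support of $\chi$, hence everywhere. The derivatives of $\chi$ are independent, as their Fourier transforms show.
- Each $K_\alpha$ annihilates polynomials of degree less than $|\alpha|$.
- For each $j\le\nu$, the matrix $(\int t^\gamma K_\alpha)_{|\alpha|=|\gamma|=j}$ is invertible. It is a Gram matrix if $j\le\beta$ and a positive diagonal matrix otherwise.

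Extend $f_\alpha$ periodically with period $1/\sigma$, and put $g_\alpha(v)=\sigma^{\min(\beta,|\alpha|)}f_\alpha(v/\sigma)$. Then $\|g_\alpha\|_{C^\beta}\le C$. In the first case, $g_\alpha$ is $\chi$ times a polynomial with bounded coefficients. In the second case, (F1) applies.

For fixed $w$, define $J(p)\in\mathbb R^{N_\nu}$ by $J_\alpha(p)=\sigma^{-\min(s,|\alpha|)}\langle p^w,f_\alpha\rangle$. We have $f_\alpha\varphi=K_\alpha$ on $|t|\le c/\sigma$, and the remaining tails are smaller than every power of $\sigma$. Hence

$$J_\alpha(p)=\sigma^{-\min(s,|\alpha|)}\int p(w+\sigma t)K_\alpha(t)\,dt+O(\sigma), \tag{B.3}$$

uniformly in $w$ and in $p$ bounded by $L$. By (F1) and the vanishing moments, $|J(p_Z)|\le C$.

**Step 2: $J(p_Z)$ has a bounded density.** By log-concavity and (F3), it suffices to bound its covariance below. For a unit vector $b$, put $K=\sum_\alpha b_\alpha\sigma^{-\min(s,|\alpha|)}K_\alpha$. By (F2) and (B.3), it is enough to show that

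$$\mathcal Q=\sum_{n\ne0}|n|^{-2s-d}|\hat K(\sigma n)|^2$$

is bounded below, uniformly in $b$ and small $\sigma$. Otherwise, $\mathcal Q\to0$ along a sequence with $\sigma\to0$ and $b\to b^*$, where $|b^*|=1$.

Suppose first that $b^*_\alpha\ne0$ for some $|\alpha|>s$. Then $\sigma^sK$ converges in $L^1$ to $K^*=\sum_{|\alpha|>s}b^*_\alpha K_\alpha\ne0$. Write

$$\mathcal Q=\sigma^d\sum_{n\ne0}|\sigma n|^{-2s-d}|\sigma^s\hat K(\sigma n)|^2.$$

Riemann sums on compact sets away from zero give $\liminf\mathcal Q\ge\int|y|^{-2s-d}|\hat K^*(y)|^2dy>0$, a contradiction.

Otherwise, $b^*$ is supported on $|\alpha|<s$. For each fixed $n$, the vanishing moments give

$$\hat K(\sigma n)\to\sum_{|\alpha|<s}b^*_\alpha\sum_{|\gamma|=|\alpha|}\frac{(-2\pi in)^\gamma}{\gamma!}\int t^\gamma K_\alpha .$$

By the third property of the kernels, this is a nonzero polynomial in $n$. It is nonzero at some $n\in\mathbb Z^d\setminus\{0\}$, which again contradicts $\mathcal Q\to0$.

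**Step 3: reduction to a normal vector.** Write $J_r=J(p_r)$ and $D=\operatorname{diag}(\sigma^{\rho(|\alpha|)})$. Let $z(w)$ be the unit vector along the component of $DJ_0$ orthogonal to $DJ_1,\dots,DJ_k$, or zero if that component vanishes. Put $g(w,u)=\sum_\alpha z_\alpha(w)g_\alpha(u-w)$.

The integral in (B.1) equals $z(w)\cdot DJ_r$. Thus Lemma B.1 applies with

$$\Delta=\int_{\mathbb T}\Delta_w\,dw,\qquad\Delta_w=\operatorname{dist}\big(DJ_0,\operatorname{span}(DJ_1,\dots,DJ_k)\big). \tag{B.4}$$

Since $k<N_\nu$, we can choose a unit vector $b$ orthogonal to $J_1,\dots,J_k$ as a measurable function of them. Let $b^{\rm top}$ collect its coordinates with $|\alpha|=\nu$, and put $\eta=\sigma^{\rho(\nu)-\rho(\nu-1)}\le1$. The vector $D^{-1}b$ is orthogonal to $DJ_1,\dots,DJ_k$ and has norm at most $\sigma^{-\rho(\nu)}(|b^{\rm top}|+\eta)$.

The vector $J_0$ is independent of $b$ and has bounded support and bounded density. Hence $\mathbb E[\,|b\cdot J_0|\mid b\,]\ge c$, and

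$$\mathbb E\Delta_w\ge c\,\sigma^{\rho(\nu)}\,\mathbb E\frac1{|b^{\rm top}|+\eta}. \tag{B.5}$$

The last expectation is at least $1/2$, which proves the bound for noncritical $k$.

**Step 4: the logarithm.** Let $k$ be critical. Then $k=N_{\nu-1}\ge2$, and $\eta$ is a positive power of $\sigma$.

Consider the $(k+1)$-dimensional coordinate subspace spanned by all coordinates with $|\alpha|<\nu$ and one coordinate vector $e^*$ with $|\alpha|=\nu$. Condition on $J_3,\dots,J_k$. Inside this subspace, choose a three-dimensional space $E$ orthogonal to those vectors. Give $E$ an orthonormal basis whose first two vectors are orthogonal to $e^*$.

The projections $y,y'\in\mathbb R^3$ of $J_1,J_2$ onto $E$ are conditionally i.i.d., with bounded support and bounded density. Take $b\in E$ with coordinates $(y\times y')/|y\times y'|$. It is orthogonal to $J_1,\dots,J_k$, and

$$|b^{\rm top}|\le\frac{|(y\times y')_3|}{|y\times y'|}.$$

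For an integer $m\ge1$, divide $\mathbb R^3$ into $m$ equal wedges around the third axis. Let $\mathcal S$ be the event that $y$ and $y'$ lie in the same wedge. By Cauchy–Schwarz, $\Pr(\mathcal S)\ge1/m$. On $\mathcal S$, we have $|(y\times y')_3|\le C/m$.

We next control the denominator. Given $y$, let $v_1$ be a unit vector orthogonal to $y$ and the third axis. Let $v_2$ be a unit vector orthogonal to $y$ and $v_1$. On $\mathcal S$, we have $|v_1\cdot y'|\le C/m$. If also $|y|\ge\delta$ and $|y\times y'|\le\delta^2$, then $|v_2\cdot y'|\le\delta$. For $0<\delta<1$, the bounds on density and support give

$$\Pr(\mathcal S,\ |y\times y'|\le\delta^2)\le\frac Cm\Pr(|y|<\delta)+\frac{C\delta}m\le\frac{C'\delta}m .$$

Fix $\delta$ so that $C'\delta\le1/2$. Then $\Pr(|b^{\rm top}|\le C_1/m)\ge1/(2m)$ for every $m$, with $C_1$ constant. For $m\le1/\eta$, this event implies $(C_1+1)/(|b^{\rm top}|+\eta)\ge m$. Summing these tail probabilities gives

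$$\mathbb E\frac{C_1+1}{|b^{\rm top}|+\eta}\ge\sum_{m\le1/\eta}\frac1{2m}\ge c\log(1/\sigma).$$

Substituting in (B.5) and integrating over $w$ completes the proof. ∎

## Appendix C. Proof of the Upper Bound

### C.1 Approximation by Random Sources

**Lemma C.1.** *Suppose that Assumption 3 holds. Fix $w$ and a space $V$ of dimension $N\le k$ that contains the constants, and suppose that $\operatorname{dist}(p_Z^w,V)\le\delta$ almost surely. Then $e_w\perp V$ almost surely, and:*

*(i) $\Pr(\|e_w\|>t\delta)\le C_k/t$ for all $t>0$;*

*(ii) if $k>N$, then $\mathbb E\|e_w\|\le C_k\delta$;*

*(iii) if $k\ge18N$, then $\mathbb E\|e_w\|\le C\delta$ with an absolute constant $C$.*

*Proof.* Let $\Pi$ be the projection onto $V$. Restrict $\Pi p_Z^w$ to the range of its second-moment matrix and whiten it. This gives i.i.d. log-concave vectors $J_0,\dots,J_k\in\mathbb R^{N'}$, with $1\le N'\le N$ and $\mathbb EJJ^\top=I$.

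By (A.1), every hyperplane through zero has probability zero. Hence $A=[J_1,\dots,J_k]$ has full row rank almost surely, and $a=A^\top(AA^\top)^{-1}J_0$. Whitening does not change the equations for $a$, so the rule does not need to know the law of $p_Z$.

Put $R_r=p_r^w-\Pi p_r^w$, and let $s_{\min}$ be the $N'$-th singular value of $A$. Then $e_w=R_0-\sum_ra_rR_r$, so

$$\|e_w\|\le\delta\big(1+\sqrt k\,|J_0|/s_{\min}\big). \tag{C.1}$$

(i) Among the first $N'$ columns, consider the distance from each column to the span of the others. The value $s_{\min}$ is at least $1/\sqrt{N'}$ times the smallest of these distances. By (A.1), $\Pr(s_{\min}\le t)\le C_kt$. Now use (C.1) and the independence of $J_0$.

(ii) Let $t<1$ and $T=t^{-1/(2N)}$. Take a $(t/T)$-net of the unit sphere with at most $C_k(T/t)^{N'-1}$ points. If $s_{\min}\le t$ and $\|A\|\le T$, then some net point $\theta$ has $|\theta\cdot J_r|\le2t$ for all $1\le r\le k$. By (A.1) and the moment bounds in (F3),

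$$\Pr(s_{\min}\le t)\le C_kT^{N}t^{k-N'+1}+\Pr(\|A\|>T)\le C_kt^{3/2}.$$

Thus $\mathbb Es_{\min}^{-1}\le C_k$, and (C.1) applies.

(iii) Put $\bar R_r=R_r-\mathbb E[R_0J_0^\top]J_r$. Then $\mathbb E[\bar R_rJ_r^\top]=0$ and $\mathbb E\|\bar R_r\|^2\le\delta^2$. Since $Aa=J_0$,

$$e_w=\bar R_0-G(AA^\top)^{-1}J_0,\qquad G=\sum_{r=1}^k\bar R_rJ_r^\top .$$

Each coordinate of $\bar R_r$ in an orthonormal basis, and each coordinate of $J_r$, is a linear functional of $p_r$. Cauchy–Schwarz and the fourth-moment bound in (F3), applied coordinatewise, give

$$\mathbb E\|G\|_{\rm HS}^2=k\,\mathbb E\big[\|\bar R_1\|^2|J_1|^2\big]\le CkN\delta^2.$$

Let $\Lambda=\lambda_{\min}(AA^\top/k)$. Since $k\ge18N$, (F4) gives $\mathbb E\Lambda^{-2}\le C$. Averaging first over $J_0$ and then using Cauchy–Schwarz, we obtain

$$\mathbb E\|e_w\|\le\delta+\mathbb E\frac{\|G\|_{\rm HS}}{k\Lambda}\le\delta+C\delta\sqrt{N/k}.\qquad∎$$

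### C.2 Choice of the Local Space

Let $N_*=N_{\lceil\max(s,\beta)\rceil-1}$ and $k_0=18\cdot2^dN_*$.

**Many domains: $k\ge k_0$.** Let $m$ be the largest integer with $18(2m)^dN_*\le k$, so that $m\asymp k^{1/d}$. Divide $\mathbb R$ into $2m$ intervals at the points $\pm t_i$, where $t_i=i/(m-i)$ for $0\le i<m$.

Every real $t$ is within $2(1+|t|)^2/m$ of the endpoint of its interval nearest zero. For a bounded interval, this follows from

$$t_{i+1}-t_i=\frac m{(m-i)(m-i-1)}\le\frac{2(1+t_i)^2}m.$$

For an unbounded interval, it follows from $1+|t|\ge m$.

Let $V$ consist of the functions that are polynomials of degree less than $\max(s,\beta)$ on each of the $(2m)^d$ product cells. Apply (F1) at the corner of each cell nearest zero. Since $\varphi$ has moments of all orders,

$$\operatorname{dist}(p_Z^w,V)\le C(\sigma/m)^s,\qquad\operatorname{dist}(F^w_{x,w},V)\le C(\sigma/m)^\beta.$$

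The second bound is uniform over $\mathcal M$, and $e_w$ does not depend on the mechanism. By (4.3) and Lemma C.1(iii), $R(k,\sigma)\le C(\sigma/m)^{s+\beta}$, as required.

**Few domains: $k<k_0$.** Constants depending on $k$ are now bounded. Put $m=\min\{\nu,\lceil\max(s,\beta)\rceil\}$, and let $V$ be the polynomials of degree less than $m$. Its dimension is $N=N_{m-1}\le k$. By (F1),

$$\operatorname{dist}(p_Z^w,V)\le C\sigma^{\min(s,\nu)},\qquad\operatorname{dist}(F^w_{x,w},V)\le C\sigma^{\min(\beta,\nu)}.$$

If $k>N$, then (4.3) and Lemma C.1(ii) give $R\le C\sigma^{\rho(\nu)}$. If $k=1$, the weight is $\langle p_0^w,1\rangle/\langle p_1^w,1\rangle\le L^2$, and the same bound follows.

In the remaining case, $k=N\ge2$, so $k$ is critical. Then (4.3) and Lemma C.1(i) give

$$R(k,\sigma)\le\int_0^L\min\{1,C\sigma^{\rho(\nu)}/t\}\,dt\le C\sigma^{\rho(\nu)}\log(e/\sigma).\qquad∎$$

## Appendix D. Proof of Theorem 5.1

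Put $\gamma=\nu+\min(\beta,\nu)$, so that $\gamma\le S$.

**Lower bound.** Use Step 1 of Appendix B.3 and the construction leading to (B.4), with $s=\nu+\frac12$. Neither uses randomness of the domains. For Gaussian noise, $P_\alpha\varphi=(-\partial)^\alpha\varphi$. By (B.3), $J_\alpha(p_r)$ therefore converges uniformly, as $\sigma\to0$, to $\partial^\alpha p_r(w)$ times a nonzero constant depending only on $\alpha$.

By Assumption 5, $\operatorname{dist}(J_0,\operatorname{span}(J_1,\dots,J_k))\ge c$ on a fixed open set of $w$. The smallest diagonal entry of $D$ is $\sigma^\gamma$, so $\Delta\ge c\sigma^\gamma$. The two mechanisms in Lemma B.1 have identical observed laws, so this bound applies at every sample size.

For the other term, let $Y$ be Bernoulli$(\frac12\pm c/\sqrt n)$, independent of all other variables. Le Cam's two-point bound gives error at least $c'n^{-1/2}$.

**Upper bound.** For small $\sigma$, the matrix in (5.2) has smallest singular value bounded below, uniformly in $w$ and $\sigma$. Its least-norm solution $a(w)$ is therefore uniformly bounded. Take $\Gamma\ge1+\sup|a|$, and set $a_0=\hat a_0=-1$.

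Let $E_r$ be the error of the Fourier estimator of $\tilde p_r$. Since $H^S\asymp\sqrt n$, the usual variance and truncation bounds give, for $|\alpha|<\nu$ and each fixed $f\in L^2(\mathbb T)$,

$$\mathbb E\int(\partial^\alpha E_r)^2\le\frac{CH^{2|\alpha|+d}}n,\qquad
\mathbb E\Big(\int f\,\partial^\alpha E_r\Big)^2\le\frac{CH^{2|\alpha|}}n\int f^2. \tag{D.1}$$

For the second bound, move $\partial^\alpha$ onto the Fourier projection of $f$ and use that $\tilde p_r$ is bounded. In both bounds, the truncation error has $L^2$ norm at most $CH^{|\alpha|-S}$.

Define

$$\delta(w)=\sum_{r=0}^k\sum_{|\alpha|<\nu}|\partial^\alpha E_r(w)|,\qquad
T_\alpha(w)=\sum_{r=0}^k\hat a_r(w)\,\partial^\alpha\tilde p_r(w).$$

We claim that, for $|\alpha|<\nu$,

$$T_\alpha=-\sum_{r=0}^ka_r\,\partial^\alpha E_r+O(\delta^2). \tag{D.2}$$

If $\delta(w)$ is below a small constant, the estimated system has full row rank, $|\hat a-a|\le C\delta$, and no truncation occurs. Then $T_\alpha=-\sum_r\hat a_r\partial^\alpha E_r$, which gives (D.2). Otherwise, $T_\alpha$ and the linear term are both $O(1+\delta)=O(\delta^2)$.

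In (4.2), split both factors into their projections onto the polynomials of degree less than $\nu$ and the remainders. By (5.1), (F1) and $|\hat a|\le\Gamma$,

$$\sum_{r=1}^k\hat a_r\mu_r-\mu_0=\sum_{|\alpha|<\nu}\sigma^{|\alpha|}M_\alpha T_\alpha+O(\sigma^\gamma),\qquad
M_\alpha(x,w)=\frac{\langle F^w_{x,w},\mathrm{He}_\alpha\rangle}{\alpha!}.$$

The functions $M_\alpha$ and $a_r$ are bounded and deterministic. Integrate over $w$ and apply (D.1) and (D.2). The bias of $\hat\theta(x)$ for $\theta(x)=\mathbb E_Q[Y\mathbf 1\{X=x\}]$, conditional on the first stage, then has expected absolute value at most

$$C\Big(\frac{(1+\sigma H)^{\nu-1}}{\sqrt n}+\frac{H^{2\nu-2+d}}n+\sigma^\gamma\Big).$$

Since $(1+\sigma H)^{\nu-1}\le C(1+\sigma^SH^S)$ and $H^S\asymp\sqrt n$, this is at most $C(n^{-1/2}+\sigma^\gamma)$. The conditional variance of $\hat\theta(x)$ is at most $\Gamma^2/n$.

Finally, clipping gives

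$$Q(X=x)\,\big|\hat y(x)-\mathbb E_Q[Y\mid x]\big|\le|\hat\theta(x)-\theta(x)|+2\,|\hat Q(X=x)-Q(X=x)|.$$

Taking expectations and summing over $x$ completes the proof. ∎
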